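# APPROXIMATE SADDLE POINTS AND VECTOR MINIMAX THEOREMS ON NONCOMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ordered vector spaces, proximal infimum, INFSUP problem, approximate saddle points, duality gap, iterated limits, quasi-reflexive spaces.

A bounded real function of two variables has $\varepsilon$-saddle points for all $\varepsilon>0$ exactly when $\inf\sup=\sup\inf$. Without compactness this equality can fail, as in the game where the player naming the larger integer wins (Wald [20]). For scalar games, the equality holds in all subgames precisely when no such game is hidden in the given one. Results of this kind are related to Grothendieck's double limit criterion [7]; see Young [21], Simons [17] and Hanneke, Livni and Moran [9], and see Cassese [2] for another approach without topology.

For vector functions, saddle points and minimax relations were studied by Shapley [16], Nieuwenhuis [15], Ferro [6] and Tanaka [19]. For Lagrangians with values in lattices of sets we refer to [8], [10]. The existence theorems known to us give sufficient conditions, which usually combine compactness or coercivity with semicontinuity.

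Stamate [18] used the proximal infimum of Isac and Postolică [11] to formulate the INFSUP problem, which makes sense without compactness. She showed that an approximate saddle point gives a relation between the INFSUP and SUPINF sets, and she scalarized such a point by two functionals, one for each variable. This leaves two questions. Which relation between the two sets is equivalent to the existence of approximate saddle points? And can one functional serve both variables?

We answer these questions for properties required on every product of convex subsets. Let $f$ be a convex-concave map with relatively compact range in a Banach space ordered by a closed normal cone with nonempty interior. For finitely many criteria, the condition on the range only means that $f$ is bounded. Suppose that $f$ is uniformly continuous along segments, as every bounded biaffine map is. The main result, Theorem 4.1, states that the following are equivalent:

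- weak approximate saddle points exist on every product of convex subsets;
- on every such product, some positive nonzero functional of $f$ satisfies the minimax equality;
- on every such product, no INFSUP point strictly dominates a SUPINF point;
- $f$ contains no game of Wald's type which is won in all criteria simultaneously.

The functional has to depend on the subsets. For instance, the natural pairing with values in the symmetric $k\times k$ matrices has these properties on the bounded subsets of a Banach space $E$ if and only if $\dim E^{**}/E<k$. In James' space the $2\times2$ minimax theorem is therefore true, although it is false for every fixed scalarization. We also prove a minimax theorem for bounded convex-concave maps into $\mathbb R^p$ in which one set is compact and, at each point, only one criterion has to be semicontinuous.

Section 1 computes the INFSUP and SUPINF sets and Section 2 introduces the obstruction. Section 3 combines the gaps of all scalarizations into one vector gap by a fixed point argument. Section 4 contains the main result and examples concerning its hypotheses. Section 5 gives the applications.

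## 1. Notations and general properties for the INFSUP problem

Let $Z\ne\{0\}$ be a real Banach space ordered by a closed convex pointed cone $Z_+$. The dual cone $Z_+^*$ separates the points of $Z$. Hence it generates the norm topology on every compact subset of $Z$.

Let $X,Y$ be nonempty convex subsets of real vector spaces; no topology is given on them. Except in Example 4.3, we assume that $f:X\times Y\to Z$ is convex in $x$ and concave in $y$ with respect to $Z_+$, and that
$$C=\operatorname{cl}f(X\times Y)\ \text{ is compact.}$$

A *rectangle* is a product $A\times B$ of nonempty convex sets $A\subset X$, $B\subset Y$. For $\lambda\in Z_+^*$ we write $\lambda f=\lambda\circ f$ and
$$\overline v_{A,B}(\lambda)=\inf_{A}\sup_{B}\lambda f,\qquad \underline v_{A,B}(\lambda)=\sup_{B}\inf_{A}\lambda f,\qquad g_{A,B}=\overline v_{A,B}-\underline v_{A,B}\ge0 .$$
The indices are omitted for $X\times Y$. The seminorm $\rho(\lambda)=\max_{z\in C}|\lambda(z)|$ is weak$^*$ continuous on bounded sets. Both $\overline v_{A,B}$ and $\underline v_{A,B}$ are $1$-Lipschitz with respect to $\rho$.

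We shall often suppose:

**(H)** $Z_+$ *is normal and has nonempty interior.*

In that case we fix $e\in\operatorname{Int}Z_+$ and use the equivalent norm $\|z\|=\min\{t\ge 0:-te\le z\le te\}$. We write $z\gg z'$ if $z-z'\in\operatorname{Int}Z_+$. The *weights* are the elements of the weak$^*$ compact convex set
$$S=\{\lambda\in Z_+^*:\lambda(e)=1\}.$$
Put $\tau(z)=\min_{\lambda\in S}\lambda(z)=\max\{t:z\ge te\}$. Then $z\gg0$ if and only if $\tau(z)>0$.

**Definition 1.1** ([11], [18]). *Suppose* (H).

1. *For $M\subset Z$, the set $wINF_1M$ consists of those $z$ for which no $a\in M$ satisfies $a\ll z$, while for every $z'\gg z$ some $a\in M$ satisfies $a\ll z'$. We put $wSUP_1M=-wINF_1(-M)$.*

2. *For a rectangle $A\times B$,*
$$INFSUP(A,B)=wINF_1\bigcup_{x\in A}wSUP_1f(x,B),$$
$$SUPINF(A,B)=wSUP_1\bigcup_{y\in B}wINF_1f(A,y).$$

3. *For $\mu,\eta\in Z_+$, a point $(x_0,y_0)\in A\times B$ is a weak $\mu$–$\eta$ saddle point on $A\times B$ if no $y\in B$ satisfies $f(x_0,y)\gg f(x_0,y_0)+\mu$ and no $x\in A$ satisfies $f(x,y_0)\ll f(x_0,y_0)-\eta$.*

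The elements $\pm\infty$ allowed in [18] do not occur for our sets. Replacing $\operatorname{Int}Z_+$ by $Z_+\setminus\{0\}$ in 3 defines the *$\mu$–$\eta$ saddle points*, for which (H) is not needed.

We recall two results of Ky Fan.

**Theorem 1.1.**

1. [4] *Let $P$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Q$ a nonempty convex set. If $h:P\times Q\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_P\sup_Qh=\sup_Q\min_Ph$.*

2. [5] *Let $\Lambda\subset Z^*$ be nonempty, convex and weak$^*$ compact, and let $u:\Lambda\to Z$ be weak$^*$-to-norm continuous. Then some $\lambda\in\Lambda$ satisfies $\nu(u(\lambda))\ge\lambda(u(\lambda))$ for all $\nu\in\Lambda$.*

The second assertion is Fan's inequality for the function $(\lambda-\nu)(u(\lambda))$. It is a form of the Gale–Nikaido–Debreu lemma [3].

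**Proposition 1.1.** *Under* (H), *for every rectangle,*
$$INFSUP(A,B)=\{z:\min_{\lambda\in S}(\overline v_{A,B}(\lambda)-\lambda(z))=0\},$$
$$SUPINF(A,B)=\{z:\min_{\lambda\in S}(\lambda(z)-\underline v_{A,B}(\lambda))=0\}.$$

**Proof.** Put $\sigma_x(z)=\sup_{y\in B}\tau(f(x,y)-z)$. This function is finite and nonincreasing, and $\sigma_x(z+te)=\sigma_x(z)-t$. The two conditions defining $z\in wSUP_1f(x,B)$ say that $\sigma_x(z)\le0$ and $\sigma_x(z)\ge0$. By Theorem 1.1(1),
$$\sigma(z):=\inf_{x\in A}\sigma_x(z)=\min_{\lambda\in S}(\overline v_{A,B}(\lambda)-\lambda(z)).$$

Let $W=\bigcup_{x\in A}\{\sigma_x=0\}$. If $\sigma_x(z)=-t<0$, then $z\gg z-te\in W$. Conversely, $z\gg w\in W$ implies $\sigma(z)<0$. So $z\in wINF_1W$ if and only if $\sigma(z)\ge0$ and $\sigma(z')<0$ for all $z'\gg z$. This means $\sigma(z)=0$. The second formula is symmetric. $\square$

For finite games this separation argument goes back to Blackwell [1].

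**Corollary 1.1.** *Suppose* (H), *and let $a\in INFSUP(A,B)$, $b\in SUPINF(A,B)$.*

1. *If $g_{A,B}$ vanishes at one weight, then $a\not\gg b$.*
2. *If $g_{A,B}$ vanishes at all weights, then $a\le b$. In this case the two sets meet if and only if some $z\in Z$ satisfies $\overline v_{A,B}(\lambda)=\lambda(z)$ on $S$.*
3. *If $\dim Z\ge2$, the two sets are different.*

**Proof.** We have $\lambda(a)\le\overline v_{A,B}(\lambda)$ and $\lambda(b)\ge\underline v_{A,B}(\lambda)$ on $S$. Together with Proposition 1.1, this gives 1 and 2. It also shows that the first set is bounded above and the second is bounded below. If they were equal, they would be norm bounded. But each of them meets every line parallel to $e$, which proves 3. $\square$

Thus equality of the two sets cannot serve as a vector minimax theorem. We shall use the relation $a\not\gg b$, which for $Z=\mathbb R$ is the minimax equality.

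## 2. A new type of duality gap

**Definition 2.1.** *Suppose* (H). *A rectangle $A\times B$ is a Wald rectangle, with levels $a\gg b$, if:*

1. *for every finite $F\subset A$ there is $y\in B$ such that $f(x,y)\ge a$ for all $x\in F$;*
2. *for every finite $F\subset B$ there is $x\in A$ such that $f(x,y)\le b$ for all $y\in F$.*

It is convenient to describe these rectangles by filters. A filter on a convex set is *convex* if it has a base of convex sets. A convex filter is *decisive* if every bounded convex real function has a limit along it.

**Lemma 2.1.**

1. *Every family of convex subsets of a convex set which has the finite intersection property is contained in a decisive filter.*
2. *The image of a decisive filter under an affine map is decisive.*
3. *Every convex or concave map with values in $C$ converges in norm along a decisive filter.*

**Proof.** 1. By Zorn's lemma, the family lies in a maximal convex filter $\mathcal F$. Let $h$ be bounded and convex, and let $t>\liminf_{\mathcal F}h$. The convex set $\{h<t\}$ meets every member of $\mathcal F$, so it belongs to $\mathcal F$ by maximality. Hence $\limsup_{\mathcal F}h\le t$.

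2. Affine images of convex sets are convex, and a convex function composed with an affine map is convex.

3. The composition of the map with any $\lambda\in Z_+^*$ converges. So the map has only one cluster point in the compact set $C$. $\square$

For filters $\mathcal F$ on $X$ and $\mathcal G$ on $Y$ we put, when the limits exist,
$$f(x,\mathcal G)=\lim_{y,\mathcal G}f(x,y),\qquad \alpha(\mathcal F,\mathcal G)=\lim_{x,\mathcal F}f(x,\mathcal G),$$
$$f(\mathcal F,y)=\lim_{x,\mathcal F}f(x,y),\qquad \beta(\mathcal F,\mathcal G)=\lim_{y,\mathcal G}f(\mathcal F,y).$$
For decisive filters all four exist, because limits preserve convexity and concavity. We write simply $\alpha,\beta$ when the filters are understood.

**Proposition 2.1.** *Suppose* (H).

1. *If there is a Wald rectangle with levels $a,b$, then there are decisive filters with $\alpha\ge a$ and $\beta\le b$.*
2. *If two decisive filters satisfy $\alpha-\beta\ge ce$ and $0<c'<c$, then there is a Wald rectangle whose levels satisfy $a-b\ge c'e$.*

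**Proof.** 1. The convex sets $\{y\in B:f(x,y)\ge a\}$, $x\in A$, have the finite intersection property. Let $\mathcal G$ be a decisive filter containing them. Similarly, let $\mathcal F$ be a decisive filter containing the sets $\{x\in A:f(x,y)\le b\}$, $y\in B$. Then $f(\cdot,\mathcal G)\ge a$ on $A\in\mathcal F$, and $f(\mathcal F,\cdot)\le b$ on $B\in\mathcal G$.

2. Put $\varepsilon=(c-c')/2$. Choose convex sets $A\in\mathcal F$ and $B\in\mathcal G$ such that $\|f(\cdot,\mathcal G)-\alpha\|<\varepsilon$ on $A$ and $\|f(\mathcal F,\cdot)-\beta\|<\varepsilon$ on $B$. For each $x\in A$, the set $\{y\in B:f(x,y)\ge\alpha-\varepsilon e\}$ belongs to $\mathcal G$, so finitely many such sets have a common point. The symmetric statement also holds. Thus $A\times B$ is a Wald rectangle with levels $\alpha-\varepsilon e$ and $\beta+\varepsilon e$. $\square$

**Definition 2.2.** *We denote by $D(f)$ the set of vectors*
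$$\lim_m\lim_nf(x_m,y_n)-\lim_n\lim_mf(x_m,y_n),$$
*where $(x_m)\subset X$ and $(y_n)\subset Y$ are sequences for which all these limits exist.*

**Lemma 2.2.** *If $\alpha$ and $\beta$ exist for two filters $\mathcal F,\mathcal G$, not necessarily convex, then $\alpha-\beta\in D(f)$.*

**Proof.** Choose successively $y_1,x_1,y_2,x_2,\dots$ so that
$$\|f(\mathcal F,y_n)-\beta\|<1/n,\qquad\|f(x_m,y_n)-f(x_m,\mathcal G)\|<1/n\quad(m<n),$$
$$\|f(x_m,\mathcal G)-\alpha\|<1/m,\qquad\|f(x_m,y_n)-f(\mathcal F,y_n)\|<1/m\quad(n\le m).$$
The iterated limits of these sequences are $\alpha$ and $\beta$. $\square$

**Proposition 2.2.** *Suppose* (H). *If $f$ has a Wald rectangle, then $D(f)$ meets $\operatorname{Int}Z_+$. The converse holds if $f$ is biaffine.*

**Proof.** The first assertion follows from Proposition 2.1(1) and Lemma 2.2.

For the converse, let two sequences have iterated limits $\alpha\gg\beta$, and take $\varepsilon>0$ with $\alpha-\beta\gg4\varepsilon e$. After deleting finitely many terms, we have $\lim_nf(x_m,y_n)\ge\alpha-\varepsilon e$ for all $m$ and $\lim_mf(x_m,y_n)\le\beta+\varepsilon e$ for all $n$. Since $f$ is biaffine, these inequalities extend to the convex hulls of the sequences. The hulls form a Wald rectangle with levels $\alpha-2\varepsilon e$ and $\beta+2\varepsilon e$. $\square$

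## 3. From scalar gaps to a vector gap

The strategies which produce a gap for one weight may behave arbitrarily for the other weights. We first choose them so that they depend continuously on the weight. Hypothesis (H) is not needed for this.

**Lemma 3.1.** *Let $\Lambda\subset Z_+^*$ be nonempty, convex and weak$^*$ compact, and let $\varepsilon>0$. There are an integer $N$, weak$^*$ continuous functions $\varphi_1,\dots,\varphi_N>0$ on $\Lambda$ with sum $1$, and decisive filters $\mathcal F$ on $X^N$ and $\mathcal G$ on $Y^N$ with the following properties. Put $p_\lambda\mathbf x=\sum_i\varphi_i(\lambda)x^i$ and $p_\lambda\mathbf y=\sum_i\varphi_i(\lambda)y^i$, and let $\mathcal F_\lambda,\mathcal G_\lambda$ be the images of $\mathcal F,\mathcal G$ under $p_\lambda$.*

1. *For all $\lambda\in\Lambda$, $x\in X$ and $y\in Y$,*
$$\lambda f(x,\mathcal G_\lambda)\ge\overline v(\lambda)-\varepsilon,\qquad \lambda f(\mathcal F_\lambda,y)\le\underline v(\lambda)+\varepsilon .$$
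2. *Every map $\Lambda\to C$ in the pointwise closure of the maps $\lambda\mapsto f(p_\lambda\mathbf x,p_\lambda\mathbf y)$, where $\mathbf x\in X^N$ and $\mathbf y\in Y^N$, is weak$^*$-to-norm continuous.*

**Proof.** Put $\delta=\varepsilon/5$. Let $\lambda\in\Lambda$, let $F\subset X$ be finite and nonempty, and let $q$ range over the probability vectors on $F$. Theorem 1.1(1) and convexity in $x$ give
$$\sup_y\min_{x\in F}\lambda f(x,y)=\min_q\sup_y\sum_{x\in F}q_x\lambda f(x,y)\ge\overline v(\lambda).\tag{1}$$

Cover $\Lambda$ by finitely many sets $\{\lambda:\rho(\lambda-\lambda_i)<\delta\}$, with $\lambda_1,\dots,\lambda_N\in\Lambda$. Take a subordinate partition of unity and mix it with a small multiple of $(1/N,\dots,1/N)$. We obtain functions $\varphi_i$ and a number $\kappa>0$ such that
$$\varphi_i\ge\kappa,\qquad\sum_i\varphi_i(\lambda)\rho(\lambda-\lambda_i)\le2\delta\quad\text{on }\Lambda .$$

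By (1), the convex sets
$$V_x=\{\mathbf y\in Y^N:\lambda_if(x,y^i)\ge\overline v(\lambda_i)-\delta\ \text{ for all }i\},\qquad x\in X,$$
have the finite intersection property. Let $\mathcal G$ be a decisive filter containing them. For $\mathbf y\in V_x$, concavity gives
$$\lambda f(x,p_\lambda\mathbf y)\ge\sum_i\varphi_i(\lambda)\big(\overline v(\lambda)-\delta-2\rho(\lambda-\lambda_i)\big)\ge\overline v(\lambda)-\varepsilon .$$
The filter $\mathcal F$ is constructed symmetrically. This proves 1.

For 2, let $\lambda,\lambda'\in\Lambda$ and $t=\kappa^{-1}\max_i|\varphi_i(\lambda)-\varphi_i(\lambda')|$. If $0<t\le1$, then $\varphi(\lambda')=(1-t)\varphi(\lambda)+t\psi$ for a probability vector $\psi$, and the same holds with $\lambda,\lambda'$ exchanged. Hence every bounded convex or concave function $h$ on the simplex satisfies
$$|h(\varphi(\lambda))-h(\varphi(\lambda'))|\le2t\sup|h|.$$
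This inequality is trivial for the other values of $t$. Applying it in each variable, we get
$$|\nu f(p_\lambda\mathbf x,p_\lambda\mathbf y)-\nu f(p_{\lambda'}\mathbf x,p_{\lambda'}\mathbf y)|\le4t\rho(\nu)\qquad(\nu\in Z_+^*).$$
The estimate passes to pointwise limits. Since $Z_+^*$ generates the norm topology of $C$, assertion 2 follows. $\square$

**Theorem 3.1.** *Let $\Lambda$ be as in Lemma 3.1, and let $\mu\in Z$ satisfy $g(\lambda)\ge\lambda(\mu)$ for all $\lambda\in\Lambda$. Then for every $\varepsilon>0$ there is one pair of decisive filters on $X$ and $Y$ such that*
$$\nu(\alpha-\beta)\ge\nu(\mu)-2\varepsilon\qquad\text{for all }\nu\in\Lambda .$$

**Proof.** With the filters of Lemma 3.1, put
$$u(\lambda)=\alpha(\mathcal F_\lambda,\mathcal G_\lambda)-\beta(\mathcal F_\lambda,\mathcal G_\lambda)-\mu .$$
The first two terms are the iterated limits of $f(p_\lambda\mathbf x,p_\lambda\mathbf y)$ along $\mathcal F$ and $\mathcal G$. So $u$ is continuous by Lemma 3.1(2). By Lemma 3.1(1),
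$$\lambda(u(\lambda))\ge g(\lambda)-2\varepsilon-\lambda(\mu)\ge-2\varepsilon\qquad(\lambda\in\Lambda).$$
Theorem 1.1(2) gives $\lambda$ with $\nu(u(\lambda))\ge-2\varepsilon$ for all $\nu\in\Lambda$. The pair $\mathcal F_\lambda,\mathcal G_\lambda$ has the required property. $\square$

**Corollary 3.1.** *Suppose* (H), *and put $c=\min_Sg$. Either $c=0$, or for every $c'\in(0,c)$ there is a Wald rectangle whose levels satisfy $a-b\ge c'e$.*

**Proof.** The minimum exists because $g$ is weak$^*$ continuous on $S$. If $c>0$, apply Theorem 3.1 with $\Lambda=S$, $\mu=ce$ and $2\varepsilon<c-c'$. Then use Proposition 2.1(2). $\square$

Conversely, on a Wald rectangle with $a-b\ge c'e$ every weight has gap at least $c'$. So no constant depending on the number of criteria is lost.

## 4. A characterization result for approximate saddle points

We say that $f$ is *uniformly continuous along segments* if:

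**(U)** *there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that*
$$\|f((1-t)x+tx',y)-f(x,y)\|\le\omega(t),\qquad\|f(x,(1-t)y+ty')-f(x,y)\|\le\omega(t)$$
*for all $x,x'\in X$, $y,y'\in Y$ and $t\in[0,1]$.*

Every bounded biaffine map satisfies (U); this includes the mixed extension of any game with bounded vector payoffs. So does every uniformly continuous map on a product of bounded convex subsets of normed spaces.

Definition 2.1 alone does not exclude saddle points, since a saddle value may be incomparable with both levels. Under (U) we can exclude them on another rectangle. The proof uses convex blocks, in the spirit of James [13].

**Proposition 4.1.** *Suppose* (H) *and* (U). *If $f$ has a Wald rectangle, then there are $\varepsilon>0$ and a rectangle with no weak $\varepsilon e$–$\varepsilon e$ saddle point.*

**Proof.** By Proposition 2.1 there are decisive filters $\mathcal F,\mathcal G$ and $c>0$ with $\alpha-\beta\ge ce$. Fix $\delta\in(0,1)$ with $\omega(\delta)\le c/2$, and put $\varepsilon=\delta c/8$.

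*Step 1. A limit function on the square.* For $(t,s)\in[0,1]^2$ put
$$G_4(y',x',y'',x'')=f\big((1-t)x'+tx'',\,(1-s)y'+sy''\big).$$
Define successively
$$G_3=\lim_{x'',\mathcal F}G_4,\qquad G_2=\lim_{y'',\mathcal G}G_3,\qquad G_1=\lim_{x',\mathcal F}G_2,\qquad G_0=\chi(t,s)=\lim_{y',\mathcal G}G_1 .$$
These limits exist by Lemma 2.1(3). The map $\chi$ is convex in $t$ and concave in $s$. Moreover,
$$\chi(0,1)=\alpha,\qquad\chi(0,0)=\beta,\qquad\chi(1,s)=\beta .$$
The last equality holds because $f(\mathcal F,\cdot)\to\beta$ along $\mathcal G$, and $\mathcal G$ has a base of convex sets. It follows that the sets
$$P=\chi(0,[0,1])-Z_+,\qquad Q_s=\chi([0,1],s)+Z_+$$
are convex, with $\alpha\in P$ and $\beta\in Q_s$.

*Step 2. Choice of the rectangle.* Let the variables of $G_k$ other than the last one range over convex hulls of fixed finite sets. By (U), $G_k$ is equicontinuous as a function of their coefficients and of $(t,s)$, the last variable being the index of the family. Therefore the convergence $G_k\to G_{k-1}$ is uniform in these parameters.

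We can thus choose, in the order $B_1,y_1,A_1,x_1,B_2,y_2,\dots$, decreasing convex sets $B_n\in\mathcal G$, $A_n\in\mathcal F$ and points $y_n\in B_n$, $x_n\in A_n$ with the following property. Whenever the last variable of $G_k$ lies in the set being chosen, and the other variables lie in the convex hulls of the points already chosen, we have $\|G_k-G_{k-1}\|\le\varepsilon/4$ for all $(t,s)$.

A *block* is a convex combination of finitely many $x_m$, or of finitely many $y_n$. One block *precedes* another if all its terms come earlier in the list $y_1,x_1,y_2,x_2,\dots$. Since the chosen sets are convex and decreasing, we obtain
$$\big\|f\big((1-t)x'+tx'',(1-s)y'+sy''\big)-\chi(t,s)\big\|\le\varepsilon\tag{2}$$
whenever each of the blocks $y',x',y'',x''$ precedes the next. Put $A=\operatorname{conv}\{x_m\}$ and $B=\operatorname{conv}\{y_n\}$.

*Step 3. Four consequences of (2).* Points of $A$ and $B$ are taken with fixed representations as convex combinations. Blocks having coefficient zero in (2) are chosen arbitrarily, subject to the order.

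(i) *We have $f(x,y)\in P+\varepsilon e$ on $A\times B$.* For $x=x_m$, split $y$ into its parts before and after $x_m$, and use (2) with $t=0$. The general case follows by convexity in $x$.

(ii) *For $x\in A$ and $z\in P$ there is $\hat y\in B$ with $f(x,\hat y)\ge z-\varepsilon e$.* If $z\le\chi(0,s)$, take $\hat y=(1-s)y_1+sy_n$ with $n$ large.

(iii) *If the coefficient of $y_1$ in $y$ is at least $1-s$, then $f(x,y)\in Q_s-\varepsilon e$ for all $x\in A$.* Such a point $y$ is a convex combination of $y_1$ and of points $(1-s)y_1+sy_n$ with $n\ge2$. By concavity it suffices to consider these points. For $y_1$, (2) gives $f(x,y_1)\ge\beta-\varepsilon e$. For the others, split $x$ into its parts before and after $y_n$ and use (2).

(iv) *If the coefficient of $y_1$ in $y$ equals $1-s$ and $z\in Q_s$, there is $\hat x\in A$ with $f(\hat x,y)\le z+\varepsilon e$.* If $z\ge\chi(t,s)$, take $\hat x=(1-t)x_1+tx_m$ with $m$ large.

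*Step 4. One of the players can improve all criteria.* Let $x=\sum p_mx_m\in A$ and $y=\sum q_ny_n\in B$. Let $m_0$ be the largest index with $\sum_{m\ge m_0}p_m\ge\delta$. Denote by $x^+$ and $x^-$ the normalized parts of $x$ with indices $m\ge m_0$ and $m\le m_0$, respectively. Then
$$x=(1-\delta)\tilde x+\delta x^+\quad\text{for some }\tilde x\in A.$$
Since $\sum_{m>m_0}p_m<\delta$, condition (U) gives $\|f(x,\cdot)-f(x^-,\cdot)\|\le c/2$. Define $n_0$, $y^\pm$ and $\tilde y$ in the same way.

Suppose that $m_0\ge n_0$. Then $y^-$ precedes $x^+$. By (2) at $(t,s)=(0,0)$,
$$f(x^+,y)\le\beta+(\varepsilon+c/2)e\le\alpha+(\varepsilon-c/2)e .$$
Convexity and (i) give
$$f(x,y)\le(1-\delta)f(\tilde x,y)+\delta f(x^+,y)\in P+(\varepsilon-\delta c/2)e=P-3\varepsilon e .$$
By (ii), some $\hat y\in B$ satisfies $f(x,\hat y)\ge f(x,y)+2\varepsilon e$.

Suppose now that $m_0<n_0$. Then $x^-$ precedes $y^+$. By (2) at $(t,s)=(0,1)$,
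$$f(x,y^+)\ge\alpha-(\varepsilon+c/2)e\ge\beta+(c/2-\varepsilon)e .$$
Put $s=1-q_1$. Since $n_0\ge2$, the coefficient of $y_1$ in $\tilde y$ is $q_1/(1-\delta)\ge1-s$. Concavity and (iii) give
$$f(x,y)\ge(1-\delta)f(x,\tilde y)+\delta f(x,y^+)\in Q_s+3\varepsilon e .$$
By (iv), some $\hat x\in A$ satisfies $f(\hat x,y)\le f(x,y)-2\varepsilon e$.

In both cases $(x,y)$ is not a weak $\varepsilon e$–$\varepsilon e$ saddle point. $\square$

We can now prove the main result.

**Theorem 4.1.** *Suppose* (H), *and let $f$ be convex-concave with relatively compact range. Consider the following statements.*

(a) *Every rectangle has a weak $\mu$–$\eta$ saddle point for all $\mu,\eta\in\operatorname{Int}Z_+$.*

(b) *For every rectangle $A\times B$ there is a weight $\lambda$ such that*
$$\inf_{x\in A}\sup_{y\in B}\lambda f(x,y)=\sup_{y\in B}\inf_{x\in A}\lambda f(x,y).$$

(c) *For every rectangle, $\big(INFSUP(A,B)-SUPINF(A,B)\big)\cap\operatorname{Int}Z_+=\emptyset$.*

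(d) *$f$ has no Wald rectangle.*

(e) *$D(f)\cap\operatorname{Int}Z_+=\emptyset$.*

*Then* (b), (c) *and* (d) *are equivalent; they follow from* (e) *and imply* (a). *If $f$ satisfies* (U), *then* (a)–(d) *are equivalent. If $f$ is biaffine, all five statements are equivalent.*

**Proof.** (b)$\Rightarrow$(c) is Corollary 1.1(1).

(c)$\Rightarrow$(d). On a Wald rectangle with levels $a\gg b$ we have $\lambda(a)\le\overline v_{A,B}(\lambda)$ and $\lambda(b)\ge\underline v_{A,B}(\lambda)$ for all weights. By Proposition 1.1 there are $t,t'\ge0$ with $a+te\in INFSUP(A,B)$ and $b-t'e\in SUPINF(A,B)$. This contradicts (c).

(d)$\Rightarrow$(b) is Corollary 3.1 for the restriction of $f$ to $A\times B$.

(b)$\Rightarrow$(a). Choose $x_0\in A$ and $y_0\in B$ with
$$\sup_{y\in B}\lambda f(x_0,y)-\inf_{x\in A}\lambda f(x,y_0)<\min\{\lambda(\mu),\lambda(\eta)\}.\tag{3}$$
The number $\lambda f(x_0,y_0)$ lies between this infimum and this supremum. Hence neither $f(x_0,y)\ge f(x_0,y_0)+\mu$ nor $f(x,y_0)\le f(x_0,y_0)-\eta$ is possible on $A\times B$.

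Under (U), (a)$\Rightarrow$(d) is Proposition 4.1. The assertions about (e) are Proposition 2.2. $\square$

The following examples concern the hypotheses of the theorem. We write $\Delta(T)$ for the set of finitely supported probability measures on a set $T$.

**Example 4.1.** *The equivalence is false for a single rectangle.* Let $W$ be the biaffine extension of $1_{\{m<n\}}$ to $\Delta(\mathbb N)^2$. Take $Z_+=\mathbb R^2_+$, $e=(1,1)$, $X=\Delta(\mathbb N)\times[-1,1]$, $Y=\Delta(\mathbb N)$ and
$$f((x,r),y)=W(x,y)e+(r,-r).$$
At every point one player can gain at least $e/2$, so the property in (a) fails on $X\times Y$. On the other hand, $\underline v(\lambda)=-|\lambda_1-\lambda_2|$ and $\overline v=\underline v+1$. So every INFSUP point is $\le0$, while every SUPINF point $b$ satisfies $b_1+b_2\ge0$. The relation in (c) therefore holds on $X\times Y$.

**Example 4.2.** *Without* (U), (a) *does not imply* (d). Take $Z_+=\mathbb R^2_+$, $e=(1,1)$ and $X=Y=\Delta(\mathbb N)$. Let $\ell(x)$ be the largest element of the support of $x$, and put
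$$f(x,y)=\big(-y\{n:n<\ell(x)\},\ x\{m:m<\ell(y)\}\big).$$
This map is bounded. It is convex-concave, because $\ell$ of a proper mixture is the maximum of the two values of $\ell$. The whole product is a Wald rectangle with levels $(0,1)$ and $(-1,0)$.

Let $A\times B$ be any rectangle. If $\ell$ is bounded on $A$ or on $B$, one coordinate of $f$ is a scalar product of bounded vectors from a fixed finite-dimensional space. Its iterated limits agree, so the restriction satisfies (e), and hence (a).

Otherwise, take $(x_0,y_0)\in A\times B$. Choose $x'\in A$ and $y'\in B$ with $\ell(x')>\ell(y_0)$ and $\ell(y')>\ell(x_0)$. At the point $((1-t)x_0+tx',(1-t)y_0+ty')$, where $0<t<1$, we have $f_1\le-1+t$ and $f_2\ge1-t$. This is a weak $te$–$te$ saddle point, so (a) holds.

**Example 4.3.** *If the range is only bounded,* (d) *does not imply* (b). Let $Z=\mathbb R\times\ell^2$, $Z_+=\{(t,h):t\ge\|h\|\}$ and $e=(1,0)$. We identify $S$ with the unit ball of $\ell^2$, and $Z$ with the continuous affine functions $\lambda\mapsto t+\langle\lambda,h\rangle$.

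Lin and Sternfeld [14] proved that a convex subset of a normed space which is not totally bounded has a Lipschitz self-map whose displacement is bounded away from zero. So there are $L,\delta>0$ and an $L$-Lipschitz map $r:S\to S$ with $\|p-r(p)\|\ge\delta$ for all $p$. Put $M=4L^2/\delta^2$, $M'=M+4/\delta^2$ and
$$k_\lambda(p,q)=\langle\lambda-r(p),p-r(p)\rangle-M\|p-q\|^2-\delta^2/4 .$$
On $X=Y=\Delta(S\times\mathbb N)$ define a bounded biaffine map by
$$\lambda f((p,m),(q,n))=M'\langle\lambda-p,q-p\rangle+1_{\{m<n\}}k_\lambda(p,q).$$

The reply $(\lambda,m)$ with $m$ large shows that $\underline v(\lambda)\le0$. Against $(p,m)$, the reply $(\lambda,n)$ with $n>m$ yields at least
$$4t^2/\delta^2-2t+3\delta^2/4\ge\delta^2/2,\qquad\text{where }t=\|p-\lambda\|.$$
Thus $g\ge\delta^2/2$ on $S$, and (b) fails.

Suppose that there is a Wald rectangle, and take $\mathcal F,\mathcal G$ as in the proof of Proposition 2.1(1). For every weight $\lambda$, the iterated limits of $\lambda f$ exist and their difference $d(\lambda)$ is positive. For bounded $h:S\to\mathbb R$ put
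$$\xi(h)=\lim_{j\to\infty}\lim_{x,\mathcal F}\int_{\{m>j\}}h(p)\,dx ,$$
and define $\zeta$ in the same way from $\mathcal G$. These are positive linear functionals.

Both $M'\langle\lambda-p,q-p\rangle$ and $k_\lambda(p,q)$ have the form $\langle u(p),w(q)\rangle$, where $u,w$ are bounded maps into a Hilbert space. For such a kernel, let $\bar u$ and $u_m$ be the weak limits along $\mathcal F$ of the integrals of $u$ over $S\times\mathbb N$ and over $S\times\{m\}$. Then $\sum\|u_m\|<\infty$; put $u_\infty=\bar u-\sum u_m$. Define $\bar w,w_n,w_\infty$ likewise.

Both iterated limits of the kernel equal $\langle\bar u,\bar w\rangle$. After multiplication by $1_{\{m<n\}}$ they become
$$\sum_{m<n}\langle u_m,w_n\rangle+\langle\bar u,w_\infty\rangle\qquad\text{and}\qquad\sum_{m<n}\langle u_m,w_n\rangle+\langle\bar u-u_\infty,w_\infty\rangle ,$$
whose difference is $\langle u_\infty,w_\infty\rangle$. Therefore $d(\lambda)=\xi\big(p\mapsto\zeta(k_\lambda(p,\cdot))\big)$, and in particular $\zeta(1)>0$.

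Let $q_0\in S$ be the barycenter of $\zeta/\zeta(1)$, and take $\lambda=r(q_0)$. Since $k_\lambda(p,\cdot)$ is a concave quadratic function,
$$\frac{\zeta(k_\lambda(p,\cdot))}{\zeta(1)}\le k_\lambda(p,q_0)\le2L\|p-q_0\|-M\|p-q_0\|^2-\delta^2/4\le0 .$$
Hence $d(\lambda)\le0$, a contradiction. So (d) holds.

## 5. Applications to the existence of approximate saddle points

We begin with a vector form of the minimax theorem of [4], in which no fixed scalarization has to be semicontinuous.

**Theorem 5.1.** *Suppose* (H). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $f$ be convex-concave with relatively compact range. Assume that for all $x\in X$, $y\in Y$ and $t>0$,*
$$x\notin\operatorname{cl}\{x'\in X:f(x',y)\le f(x,y)-te\}.\tag{4}$$
*Then $g(\lambda)=0$ for some weight $\lambda$, and $X\times Y$ has weak $\mu$–$\eta$ saddle points for all $\mu,\eta\in\operatorname{Int}Z_+$.*

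**Proof.** Suppose that $c=\min_Sg>0$. Apply Lemma 3.1 with $\Lambda=S$ and $\varepsilon=c/4$. Let $\bar{\mathbf x}\in X^N$ be a cluster point of $\mathcal F$, and put
$$u(\lambda)=f(p_\lambda\bar{\mathbf x},\mathcal G_\lambda)-\beta(\mathcal F_\lambda,\mathcal G_\lambda).$$
By that lemma, $u$ is continuous and $\lambda(u(\lambda))\ge c/2$. Theorem 1.1(2) gives a weight $\lambda$ with $u(\lambda)\ge(c/2)e$.

The point $\bar x=p_\lambda\bar{\mathbf x}$ is a cluster point of $\mathcal F_\lambda$, and $u(\lambda)$ is the limit of $f(\bar x,y)-f(\mathcal F_\lambda,y)$ along $\mathcal G_\lambda$. So this difference is $\ge(c/3)e$ for some $y$. The set $\{x':f(x',y)\le f(\bar x,y)-(c/4)e\}$ then belongs to $\mathcal F_\lambda$. Its closure contains $\bar x$, contrary to (4).

Hence $c=0$, and the saddle points are obtained from (3). $\square$

**Remark 5.1.** For $Z_+=\mathbb R^p_+$, condition (4) holds as soon as, for each pair $(x,y)$, at least one of the functions $f_i(\cdot,y)$ is lower semicontinuous at $x$. The index $i$ may depend on $(x,y)$ arbitrarily.

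For cones without interior points, Theorem 3.1 gives a sufficient condition for approximate saddle points in the Pareto sense.

**Corollary 5.1.** *Let $Z_+$ be any closed convex pointed cone, and let $f$ be convex-concave with relatively compact range. If $\operatorname{cl}D(f)\cap Z_+=\{0\}$, then $X\times Y$ has a $\mu$–$\mu$ saddle point for every $\mu\in Z_+\setminus\{0\}$.*

**Proof.** By the argument following (3), it suffices to find $\lambda\in Z_+^*$ with $g(\lambda)<\lambda(\mu)$. Suppose that there is none, and let $\Lambda=\{\lambda\in Z_+^*:\|\lambda\|\le1\}$. Theorem 3.1 and Lemma 2.2 give $d_n\in D(f)$ with $\nu(d_n-\mu)\ge-1/n$ for all $\nu\in\Lambda$. The sequence lies in the compact set $C-C$. Any of its cluster points $d$ satisfies $d\ge\mu$, a contradiction. $\square$

Finally, let $E$ be a real Banach space. Order the symmetric $k\times k$ matrices by the positive semidefinite cone, and define
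$$f_k(x,y)=\tfrac12\big(y_i(x_j)+y_j(x_i)\big)_{i,j=1}^k,\qquad x\in E^k,\ y\in(E^*)^k .$$

**Theorem 5.2.** *The following statements are equivalent.*

1. *For all nonempty bounded convex sets $A\subset E^k$, $B\subset(E^*)^k$ and all positive definite $\mu,\eta$, the map $f_k$ has a weak $\mu$–$\eta$ saddle point on $A\times B$.*
2. *$\dim E^{**}/E<k$.*

**Proof.** By Theorem 4.1, statement 1 means that the difference of the iterated limits of $f_k$ along bounded sequences is never positive definite.

Consider bounded sequences for which these limits exist. Let $\xi\in(E^{**})^k$ and $\zeta\in(E^{***})^k$ be weak$^*$ cluster points of them, and let $\zeta_i^0\in E^*$ be the restriction of $\zeta_i$ to $E$. The iterated limits are the symmetric parts of the matrices $(\xi_j(\zeta_i^0))$ and $(\zeta_i(\xi_j))$. The functionals $\theta_i=\zeta_i^0-\zeta_i\in E^{***}$ vanish on $E$, and the difference of the limits has the quadratic form
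$$c\mapsto\Big(\sum_ic_i\theta_i\Big)\Big(\sum_jc_j\xi_j\Big),\qquad c\in\mathbb R^k .$$
If $\dim E^{**}/E<k$, then $\sum c_j\xi_j\in E$ for some $c\ne0$. The form vanishes at this $c$, so it is not positive definite.

If $\dim E^{**}/E\ge k$, choose $\xi_1,\dots,\xi_k$ linearly independent modulo $E$. Choose $\theta_i\in E^{***}$ vanishing on $E$, with $\theta_i(\xi_j)=\delta_{ij}$. By Goldstine's theorem there are bounded nets in $E^k$ and $(E^*)^k$ which converge weak$^*$ to $\xi$ and $-\theta$. Their iterated limits are $0$ and $-I$. By Lemma 2.2 the difference $I$ is also obtained along bounded sequences, so statement 1 fails. $\square$

**Remark 5.2.** For $k=1$ this is the minimax characterization of reflexivity which follows from Simons [17]. Let now $k=2$ and let $E$ be James' space, for which $\dim E^{**}/E=1$ [12]. By Theorems 4.1 and 5.2, every bounded rectangle has a weight without duality gap.

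No weight serves all these rectangles. Indeed, a weight is a nonzero positive semidefinite matrix $\lambda$, so $\lambda_{ii}>0$ for some $i$. On tuples whose other entries vanish we have $\lambda f_2(x,y)=\lambda_{ii}\,y_i(x_i)$. By the case $k=1$, this function has a gap on some bounded rectangle. Thus the two quantifiers in Theorem 4.1(b) cannot be exchanged.
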